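\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\dig}{\mathsf{digest}}

\title{Approximate Mixed Packing and Covering Is NL-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed accuracy, Young's parallel algorithm solves mixed packing and
covering linear programs in polylogarithmic time. We study how far the
polylogarithm can be lowered.

For every constant $\alpha>1$, it is NL-hard under logspace reductions to
distinguish feasible instances from those that stay infeasible when the packing
bounds are multiplied by $\alpha$. In fact the problem is hard for
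logspace-uniform circuits of polynomial size and logarithmic depth with
unbounded fan-in AND, OR and parity gates. This holds for explicitly given
$0/1$ matrices, and even for systems of equations $Ax=b$, $x\ge0$.

It follows that any constant-factor algorithm using $o(\log^2N)$ deterministic
space, or $o(\log^2N)$ bounded fan-in depth, on instances of size $N$ would
improve Savitch's 1970 bound for directed reachability. The proof uses many
constraints of both kinds and does not cover pure packing or pure covering.
\end{abstract}

\section{Background}

A \emph{mixed packing and covering problem} asks for $x\ge0$ with $Px\le p$ and
$Cx\ge c$, where all the data are non-negative. The problem is \emph{pure} if
$P$ or $C$ has a single row. Solving even pure problems exactly is P-complete
(Trevisan and Xhafa \cite{TX}), but a small relative error $\epsilon$ makes
them parallelizable. Luby and Nisan showed this for pure problems in 1993
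\cite{LN}, and Young showed it for mixed problems in 2001 \cite{Young}. For
fixed $\epsilon$ and instances of size $N$, Young's algorithm makes
$O(\log^3N)$ iterations, each dominated by a few matrix-vector products.

Later work has concentrated on the dependence on $\epsilon$. Mahoney, Rao, Wang
and Zhang lowered Young's $\epsilon^{-4}$ to $\epsilon^{-3}$ \cite{MRWZ}. For
pure problems, Diakonikolas and Kornowski recently reached
$O(\log N\log(N/\epsilon)/\epsilon)$ matrix-vector products \cite{DK}. Known
lower bounds restrict how the algorithm sees the matrix: through an
optimization oracle \cite{KY}, through matrix-vector products \cite{DK}, or
through local messages \cite{KMW}. Others concern the total work when
$\epsilon$ is small \cite{KWZ}. None of these gives evidence against an
algorithm that reads the whole input and, for fixed $\epsilon$, runs in
logarithmic depth or space.

The closest earlier results come from interactive proofs. Feige and Kilian
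\cite{FK} showed that one-round refereed games capture PSPACE, and Canetti,
Riva and Rothblum \cite{CRR} gave a version for shallow circuits. Ito,
Kobayashi and Matsumoto \cite{IKM} showed that PSPACE has two-prover one-round
proofs that are sound against no-signaling provers. Ito \cite{Ito} proved the
converse by a reduction to Young's algorithm. Scaled down, these results give
hardness at constant accuracy under reductions of \emph{quasi-polynomial} size.
That is too large for our question. For reachability in an $n$-vertex graph the
transcripts of these protocols have $\Omega(\log^2n)$ bits, so
$N=2^{\Omega(\log^2 n)}$, and Savitch's $O(\log^2n)$ bound \cite{Savitch} is
already $O(\log N)$.

We borrow several techniques. The first is the \emph{sum-check} method of Lund,
Fortnow, Karloff and Nisan \cite{LFKN}, applied layer by layer as by
Goldwasser, Kalai and Rothblum \cite{GKR}. The second, from Feige and Kilian,
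is to look for the place where a sequence of claims changes from true to false.
The third is the replacement of OR gates by low-degree polynomials
\cite{Razborov,Smolensky}, which Cook and Rothblum \cite{CR} combined with
sum-check. We also reuse random bits across tests, as is common in
probabilistically checkable proofs, and hash prefixes in the manner of
Schulman's tree codes \cite{Schulman}.

Our contribution is a reduction of \emph{polynomial} size with an arbitrarily
large constant gap. It checks a transcript of about $\log^2n$ bits using rows
and columns whose names have $O(\log n)$ bits. A covering constraint spends
$O(1)$ bits on each layer of the transcript, a variable spells out one layer,
and a packing constraint checks one step of that layer. We know of no earlier
proof that constant-factor approximation is hard for NL, or even for
$\mathrm{NC}^1$, under polynomial-size reductions.

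\section{The Gap Problem}

An \emph{instance} is a tuple $(P,p,C,c)$, and its \emph{size} $N$ is the number
of constraints plus the number of variables. Our instances have $0/1$ matrices
and integer right-hand sides between $1$ and $N$, so their bit length is
polynomial in $N$. Call $x\ge0$ \emph{$\alpha$-feasible} if $Px\le\alpha p$ and
$Cx\ge c$.

\medskip\noindent
\textsc{The problem $\Gap_\alpha$:} Given an instance, answer ``yes'' if it has
a $1$-feasible vector and ``no'' if it has no $\alpha$-feasible vector. In the
remaining cases either answer is allowed.
\medskip

An algorithm with Young's guarantee solves $\Gap_\alpha$ for every
$\alpha\ge1+\epsilon$. So does any algorithm that returns a number between
$\lambda^*$ and $(1+\epsilon)\lambda^*$, where
$\lambda^*=\min\{\lambda:Px\le\lambda p,\ Cx\ge c,\ x\ge0\}$. Increasing
$\alpha$ only makes the problem easier, so we take $\alpha\ge2$ to be an
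integer.

Logarithms are to base 2. Unless bounded fan-in is specified, a \emph{circuit}
has NOT gates and unbounded fan-in AND, OR and parity gates. Its inputs count as
gates. The class $\mathrm{AC}^1[2]$ consists of the languages with
logspace-uniform circuits of polynomial size and logarithmic depth. It contains
NL.

\begin{definition}\label{def}
A family of instances, one for each input $y$, \emph{encodes} a Boolean function
$\Phi$ \emph{with gap $\alpha$} if the following hold.
\begin{enumerate}
\item If $\Phi(y)=1$, some $x\ge0$ has $Px\le p$ and $Cx=c$.
\item If $\Phi(y)=0$, no $x$ is $\alpha$-feasible.
\item All the instances come from one fixed instance with $0/1$ matrices by
setting some columns to zero. Each column is kept exactly when $y$ satisfies a
fixed system of $O(\log N)$ affine equations mod 2.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Fix a constant $\gamma$. Let $\Phi$ be computed by a circuit with $s$ gates and
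depth at most $\gamma\log s$, and let $2\le\alpha\le(\log s)^\gamma$. Then $\Phi$
is encoded with gap $\alpha$ by instances of size $s^{O(\log\alpha)}$. They can
be computed from the circuit, $y$ and $\alpha$ in space $O(\log s\log\alpha)$.

In particular, for every constant $\alpha$, the problem $\Gap_\alpha$ is hard
for $\mathrm{AC}^1[2]$ under logspace many-one reductions.
\end{theorem}

We first prove a version for an algebraic model. Throughout, $s$ is
sufficiently large and hidden constants may depend on $\gamma$.

A \emph{program} of width $s$ and depth $D$ has fan-in
$h=\lceil(\log s)^{1/3}\rceil$ and is given by bits $W_\ell(u,i,v)$. From its
input $V_0\in\{0,1\}^s$ it computes
\[
V_\ell(u)=\prod_{i=1}^h\ \sum_{v=1}^s W_\ell(u,i,v)\,V_{\ell-1}(v)\pmod 2
\qquad(1\le\ell\le D,\ 1\le u\le s).
\]
Its output is $V_D(1)$. We call the passage from $V_{\ell-1}$ to $V_\ell$
\emph{layer} $\ell$.

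\begin{lemma}\label{program}
Fix a constant $\gamma$. Let $D\le(\log s)^\gamma$ and
$2\le\alpha\le(\log s)^\gamma$. The function computed by a program of width $s$
and depth $D$ is encoded with gap $\alpha$ by instances of size
$s^{O(1)}\alpha^{O(D)}$, computable in space $O(\log s+D\log\alpha)$.
\end{lemma}

Sections~\ref{poly} and~\ref{lp} prove the lemma. Section~\ref{circuits} derives
the theorem from it.

\section{From Programs to Polynomials}\label{poly}

This section rewrites the program as a sequence of low-degree polynomials. Each
value of a polynomial is determined by the values of the preceding polynomial
on one line.

Put
\[
k=\lceil\log s/\log h\rceil,\qquad B=k+2,\qquad L=\lceil\log\log s\rceil .
\]
Add unused coordinates to make the width $h^k$, leaving $h$ unchanged. Then
append between $1$ and $L$ layers with $W_\ell(u,i,v)=1$ exactly when $v=1$, so
that the depth becomes a multiple of $L$. These layers copy the output to every
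coordinate. We keep the name $D$ for the new depth. This does not affect the
bounds in Lemma~\ref{program}, because $L\log\alpha=O(\log s)$.

Let $T=DB$. Let $q$ be the least power of two, and $w$ the least integer, with
\begin{equation}\label{params}
q\ge4\alpha Th^2\qquad\text{and}\qquad 2^w\ge8\alpha+1 .
\end{equation}
Then
\begin{equation}\label{sizes}
\log q=O(\log\log s),\qquad w=O(\log\alpha),\qquad
k,\,B,\,L,\,h^2=O(\log s/\log\log s).
\end{equation}

Let $\F$ be the field with $q$ elements, and fix $H\subseteq\F$ with $|H|=h$.
Identify the range of $i$ with $H$ and the ranges of $u$ and $v$ with $H^k$.
A function $G:H^r\to\F$ has a unique extension $\widehat G$ to a polynomial of
degree less than $h$ in each variable, given by Lagrange interpolation.

We define polynomials $f_0,\dots,f_T$ in $2k+1$ variables. The variables are $i$
and two groups $u,v$ of $k$ variables each. Start with
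$f_0=\widehat V_0(v)$. Layer $\ell$ consists of the $B$ \emph{steps}
$t=(\ell-1)B+1,\dots,\ell B$. Step $t$ turns $f_{t-1}$ into $f_t$ and has one
variable as its \emph{direction}. In order, the steps are:
\begin{enumerate}
\item Multiply by $\widehat W_\ell(u,i,v)$. The direction is $i$.
\item For $j=1,\dots,k$, one step each, sum over $v_j\in H$. The direction is
$v_j$.
\item Take the product over $i\in H$. The direction is $i$.
\end{enumerate}
Before the next layer, the two groups exchange the names $u$ and $v$.

For a point $z\in\F^{2k+1}$ and a univariate polynomial $g$, define
$\varphi_t(z,g)$ in the three cases as
\[
\widehat W_\ell(z)\,g(z_i),\qquad \sum_{r\in H}g(r),\qquad \prod_{r\in H}g(r),
\]
where $z_i$ is the value that $z$ gives to the variable $i$. Let $g_{t,z}(r)$ be
the value of $f_{t-1}$ at the point obtained from $z$ by setting the direction
of step $t$ to $r$. By construction,
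\begin{equation}\label{rule}
f_t(z)=\varphi_t(z,g_{t,z}).
\end{equation}

\begin{lemma}\label{degree}
Each $f_t$ has degree less than $h^2$ in each variable, and $f_T$ is the
constant equal to the output of the program.
\end{lemma}

\begin{proof}
We show by induction that $f_{\ell B}$ depends on only one group of variables,
has degree at most $h(h-1)$ in each, and agrees with $V_\ell$ on $H^k$. This is
true for $\ell=0$.

After the first step of layer $\ell$, the degree is at most
$h(h-1)+(h-1)<h^2$ in each $v_j$ and at most $h-1$ in each other variable. The
sums remove the $v_j$ and raise no degree. They leave
$\sum_{v\in H^k}\widehat W_\ell(u,i,v)V_{\ell-1}(v)$. The product removes $i$
and leaves degree at most $h(h-1)$ in each $u_j$. As $\F$ has characteristic 2,
the result equals $V_\ell(u)$ for $u\in H^k$.

Finally, $W_D$ does not depend on $u$. Hence neither does $\widehat W_D$, and
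$f_T$ is constant.
\end{proof}

A sum-check protocol would draw a fresh field element for each step, which is
more than we can afford. We let each variable alternate between two values. A
\emph{seed} $\omega\in\F^{4k+2}$ has two entries for each of the $2k+1$
variables. The point $z_0(\omega)$ uses the first entry for every variable. To
get $z_t(\omega)$ from $z_{t-1}(\omega)$, switch the direction of step $t$ to its
other entry.

Exactly one entry of the seed is used by $z_{t-1}$ and not by $z_t$. Let
$\omega^{t,r}$ be the seed $\omega$ with that entry replaced by $r$. Define the
\emph{true values} for $\omega$ by
\[
\tau_t(\omega)=f_t(z_t(\omega))\qquad(0\le t\le T).
\]
Write $z=z_t(\omega)$. Then $z_t(\omega^{t,r})=z$, while
$z_{t-1}(\omega^{t,r})$ is $z$ with the direction of step $t$ set to $r$. So for
all $r\in\F$, by (\ref{rule}),
\begin{equation}\label{line}
\tau_{t-1}(\omega^{t,r})=g_{t,z}(r)\qquad\text{and}\qquad
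\tau_t(\omega^{t,r})=\varphi_t(z,g_{t,z}).
\end{equation}

\section{The Linear Program}\label{lp}

The instance is shown in Fig.~\ref{fig}. We explain the idea before giving the
definitions.

Each variable of the linear program stands for a list of claims about the true
values for one seed, including all the values in one layer. The \emph{line
constraints} allow little weight on variables whose claims are right at the
start of their layer and wrong at its end. When the output is $0$, the
\emph{covering constraints} try to force weight onto just such variables.

This would be easy if a covering constraint could name the true value at the end
of every layer. But that takes $D\log q$ bits, too many by a factor of
$\log\log s$. So it names every $L$th of these values and only a short hash for
the others. A hash can miss an error for a few layers, and a solution might
collect such misses from many layers at once. The \emph{lag constraints} prevent
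this.

\paragraph{Variables.}
Group the layers into \emph{segments} of $L$ consecutive layers. Call the last
layer of each segment its \emph{checkpoint}. For a layer $\ell$, let $J_\ell$
consist of
\begin{itemize}
\item the index $0$,
\item the index $eB$ for every layer $e$ that is a checkpoint or lies in the
segment of $\ell$, and
\item the indices $(\ell-1)B,\dots,\ell B$.
\end{itemize}
There is a variable $x(\omega,\ell,a)$ for each seed $\omega$, layer $\ell$ and
list of claims $a=(a_t)_{t\in J_\ell}$ with entries in $\F$. Claim $a_t$ is
\emph{right} if $a_t=\tau_t(\omega)$, and \emph{wrong} otherwise. We write
$a[e]$ for $a_{eB}$.

If $a_0$ is wrong, the column of the variable is set to zero, and we omit the
variable from all sums below. This is the only use of the input.

\paragraph{Queries.}
A \emph{hash} is a list $\chi=(\chi_1,\dots,\chi_{L-1})$ of $\F_2$-linear maps
$\chi_j:\F^j\to\F_2^w$. If $e$ is the $j$th layer of its segment, let
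\[
\dig_e(a)=
\begin{cases}
\chi_j\bigl(a[e-j+1],\dots,a[e]\bigr)&\text{if } j<L,\\
a[e]&\text{if } j=L.
\end{cases}
\]
The claims of $x(\omega,\ell,a)$ determine its digests at all checkpoints and at
all layers in the segment of $\ell$.

A \emph{query} is a triple $Q=(\omega,\chi,\beta)$, where
$\beta=(\beta_1,\dots,\beta_D)$ has $\beta_e\in\F$ at checkpoints and
$\beta_e\in\F_2^w$ at other layers. For a variable $x(\omega,\ell,a)$ with the
same seed, a \emph{mismatch} is a layer $e$ at which $\dig_e(a)$ is determined
and differs from $\beta_e$. We say that $Q$ \emph{points to} $e$ in this variable
if
\begin{itemize}
\item the first checkpoint that is a mismatch exists and belongs to the segment
of $\ell$, and
\item $e$ is the first mismatch in that segment.
\end{itemize}
For $0\le j<L$, let $R_j(Q)$ be the sum of the variables $x(\omega,\ell,a)$, over
all $\ell$ and $a$, in which $Q$ points to $\ell-j$.

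\begin{figure}[t]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{1. Line constraints (packing).} For each layer $\ell$, step $t$ of that
layer, seed $\omega$, and univariate polynomial $g$ over $\F$ of degree less
than $h^2$:
\[
\sum_{r\in\F}\ \
\sum_{\substack{a:\ a_{t-1}=g(r),\\ a_t\ne\varphi_t(z_t(\omega),\,g)}}
x(\omega^{t,r},\ell,a)\ \le\ h^2 .
\]
\textbf{2. Lag constraints (packing).} For each query $Q$ and each $1\le j<L$:
\[
R_j(Q)\le1 .
\]
\textbf{3. Covering constraints.} For each query $Q=(\omega,\chi,\beta)$ with
$\beta_D=0$:
\[
R_0(Q)\ge1 .
\]
}}
\caption{The instance for a program. It is feasible if the output is $1$, and
has no $\alpha$-feasible vector if the output is $0$.}
\label{fig}
\end{figure}

\begin{lemma}\label{size}
The instance has $0/1$ matrices and size $s^{O(1)}\alpha^{O(D)}$, and it can be
computed in space $O(\log s+D\log\alpha)$. Condition 3 of
Definition~\ref{def} holds.
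\end{lemma}

\begin{proof}
No variable occurs twice in a constraint, so the matrices are $0/1$. There are
$q^{4k+2}$ seeds, $q^{h^2}$ polynomials $g$, at most $q^{wL^2}$ hashes, at most
$q^{D/L}2^{wD}$ lists $\beta$, and, for each layer, at most $q^{D/L+L+B+2}$ lists
of claims. By (\ref{sizes}) we have $(D/L)\log q=O(D)$ and
$wL^2\log q=O((\log\log s)^4)$. So each of these numbers has logarithm
$O(\log s+D\log\alpha)$, and every row and column has a name of that many bits.

To compute an entry from the two names, we compare digests, evaluate $g$, and
evaluate $\varphi_t$ and $\tau_0$. The last two require at most a value of
$\widehat W_\ell$ and a value of $\widehat V_0$. Each of these is a sum of
$s^{O(1)}$ explicit Lagrange terms, computable in space $O(\log s)$. The field
can be found by exhaustive search in the same space.

The map $V_0\mapsto\tau_0(\omega)$ is $\F_2$-linear. So the condition
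$a_0=\tau_0(\omega)$ is a system of $\log q$ affine equations mod 2 in the input.
\end{proof}

\begin{lemma}\label{yes}
If the output is $1$, some $x\ge0$ satisfies all packing constraints and meets
all covering constraints with equality.
\end{lemma}

\begin{proof}
For each $\omega$ and $\ell$, give value $1$ to the variable all of whose claims
are right. Give value $0$ to the others.

Consider a line constraint, and let $z=z_t(\omega)$. By (\ref{line}), the term
for $r$ is $1$ if $g_{t,z}(r)=g(r)$ and
$\varphi_t(z,g_{t,z})\ne\varphi_t(z,g)$, and is $0$ otherwise. If $g=g_{t,z}$,
every term is $0$. If not, the two polynomials agree at fewer than $h^2$ points
by Lemma~\ref{degree}. In both cases the constraint holds.

Now fix a query $Q=(\omega,\chi,\beta)$. Its seed has one nonzero variable for
each layer, and all of these take their claims from the same list
$\tau(\omega)$. If this list agrees with $\beta$ at every checkpoint, then every
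$R_j(Q)$ is $0$. Otherwise take the first segment whose checkpoint is a mismatch,
and let $e$ be the first mismatch in it. Then $Q$ points to $e$ in the nonzero
variables of that segment, and to no layer in the other nonzero variables. Only
the variable for layer $e+j$ can contribute to $R_j(Q)$. Thus $R_j(Q)\le1$ and
$R_0(Q)=1$.

If $\beta_D=0$ we are in the second case, since $D$ is a checkpoint and
$\tau_T(\omega)=1$.
\end{proof}

For the other direction we average constraints that are built from the true
values. The reduction cannot tell which constraints these are, but it has
included them all. We begin with the line constraints. Call $x(\omega,\ell,a)$
\emph{faulty} if $a[\ell-1]$ is right and $a[\ell]$ is wrong.

\begin{lemma}\label{faulty}
Let $x$ be $\alpha$-feasible and let $\omega$ be a uniformly random seed. The sum
of the faulty variables with seed $\omega$ has expectation at most $1/4$.
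\end{lemma}

\begin{proof}
For a step $t$ of layer $\ell$, let $\mu_t(\omega)$ be the sum of
$x(\omega,\ell,a)$ over those $a$ with $a_{t-1}$ right and $a_t$ wrong. Every
faulty variable is counted in at least one $\mu_t(\omega)$.

Take the line constraint for $t$, $\omega$ and $g=g_{t,z_t(\omega)}$, which
exists by Lemma~\ref{degree}. By (\ref{line}) it gives
\[
\sum_{r\in\F}\mu_t(\omega^{t,r})\le\alpha h^2 .
\]
If $\omega$ and $r$ are independent and uniform, then $\omega^{t,r}$ is uniform.
Hence $\E\,\mu_t(\omega)\le\alpha h^2/q$. Summing over the $T$ steps gives
$\alpha Th^2/q$, which is at most $1/4$ by (\ref{params}).
\end{proof}

\begin{lemma}\label{no}
If the output is $0$, no vector is $\alpha$-feasible.
\end{lemma}

\begin{proof}
Suppose $x$ is $\alpha$-feasible. Choose $\omega$ and
$\chi_1,\dots,\chi_{L-1}$ independently and uniformly. Let
$\beta_e=\dig_e(\tau(\omega))$ for all $e$, and let $Q=(\omega,\chi,\beta)$.
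Since $\beta_D=\tau_T(\omega)=0$, we always have
\begin{equation}\label{rows}
R_0(Q)\ge1\qquad\text{and}\qquad R_j(Q)\le\alpha\quad(1\le j<L).
\end{equation}

Call $x(\omega,\ell,a)$ \emph{relevant} if it has a wrong claim at some
checkpoint, and the first such checkpoint belongs to the segment of $\ell$. This
does not depend on $\chi$. Digests at checkpoints are not hashed, so $Q$ points
to a layer only in relevant variables. For a relevant variable, let $e$ be the
first layer in the segment of $\ell$ with $a[e]$ wrong, and call $\ell-e$ its
\emph{lag}. Let $M_j$ be the expectation, over $\omega$, of the sum of the
relevant variables with seed $\omega$ and lag $j$.

A relevant variable of lag $0$ is faulty. Indeed $a[\ell]$ is wrong, and
$\ell-1$ is an earlier layer of the segment, an earlier checkpoint, or $0$. In
each case $a[\ell-1]$ is right. So $M_0\le1/4$ by Lemma~\ref{faulty}.

Fix $\omega$ and a relevant variable, with $e$ as above, and consider the random
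choice of $\chi$. No layer of the segment before $e$ is a mismatch. At each
non-checkpoint layer of the segment from $e$ on, the hashed list of claims
includes $a[e]$, so it differs from the true list. These layers use independent
random linear maps. Each therefore fails to be a mismatch independently with
probability $2^{-w}$. The checkpoint is always a mismatch. So $Q$ never points to
a layer before $e$, and
\begin{equation}\label{point}
\Pr[Q\text{ points to }e]\ge\tfrac12,\qquad
\Pr[Q\text{ points to }e+j]\le2^{-wj}\quad(j\ge0).
\end{equation}

A variable of lag $j$ is counted in $R_j(Q)$ when $Q$ points to $e$. By
(\ref{rows}) and (\ref{point}),
\[
M_j/2\ \le\ \E\,R_j(Q)\ \le\ \alpha\qquad(1\le j<L).
\]
It is counted in $R_0(Q)$ when $Q$ points to $e+j$, which cannot happen if $j<0$.
Hence
\[
1\ \le\ \E\,R_0(Q)\ \le\ M_0+\sum_{j=1}^{L-1}2^{-wj}M_j
\ \le\ \frac14+\frac{2\alpha}{2^w-1}\ \le\ \frac12
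\]
by (\ref{params}), a contradiction.
\end{proof}

Lemmas~\ref{size}, \ref{yes} and~\ref{no} together prove Lemma~\ref{program}.

\section{Reducing Circuits to Programs}\label{circuits}

We give a program the input bits, a constant $1$, and zeros in its remaining
coordinates. One layer can then compute, in each coordinate, any product of at
most $h$ affine functions of the previous values. In particular it can copy
values and compute NOT, parity and two-input AND. It remains to handle large OR
gates, which we do by a standard variant of the Razborov--Smolensky
approximation.

\begin{lemma}\label{convert}
A circuit with $s$ gates and depth at most $\gamma\log s$ can be converted in
space $O(\log s)$ to an equivalent program of width between $s$ and $s^{O(1)}$
and depth $O(\log s)$.
\end{lemma}

\begin{proof}
First make the circuit layered. Keep one copy of every gate for each time
$0,1,\dots,\lceil\gamma\log s\rceil$, and let each copy read the copies from the
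previous time. Inputs keep their values, and the other gates start at $0$. All
values are correct at the last time. Then remove AND gates by De Morgan's laws.
Let $S=O(s\log s)$ bound the resulting number of gates and their fan-in.

Let $K$ be the field with $2^\nu$ elements, where $\nu$ is least with
$2^\nu>2S^2$. For each $\theta\in K$ make a copy of the circuit in which each
gate $\mathrm{OR}(y_1,\dots,y_r)$ is replaced by the test
\[
y_1+y_2\theta+\dots+y_r\theta^{r-1}\ne0 .
\]
The $\nu$ bits of the left side are $\F_2$-linear forms $l_1,\dots,l_\nu$ in
$y_1,\dots,y_r$, and the test equals $1+\prod_j(1+l_j)$ mod 2. Since
$\nu=O(\log s)$ and $h\ge(\log s)^{1/3}$, a tree of products computes this in
$O(1)$ layers.

Fix the input. At each OR gate, the correct values $y_1,\dots,y_r$ give either
the zero polynomial in $\theta$ or a polynomial with fewer than $S$ roots. If
$\theta$ is a root of none of the nonzero ones, then by induction every gate in
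its copy is correct. So fewer than $S^2<|K|/2$ copies err.

The program runs all copies side by side and takes the majority of their
outputs. Carry-save addition does this with two-input gates in depth
$O(\log s)$. Each part of the construction, including the arithmetic in $K$,
needs only $O(\log s)$ space.
\end{proof}

Theorem~\ref{main} follows by applying Lemma~\ref{program}, with a larger
constant $\gamma$, to this program. The size is
$s^{O(1)}\alpha^{O(\log s)}=s^{O(\log\alpha)}$.

\section{Examples}

\subsection{Directed Reachability}

Reachability in an $n$-vertex digraph is computed by $\lceil\log n\rceil$ Boolean
matrix squarings, each of depth two. So Theorem~\ref{main} applies with
$s=n^{O(1)}$. The best known deterministic space and bounded fan-in depth for
this NL-complete problem are both $O(\log^2n)$, by Savitch's recursion
\cite{Savitch}.

\begin{corollary}\label{savitch}
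Let the resource be either deterministic space or the depth of bounded fan-in
Boolean circuits. Suppose that
\begin{enumerate}
\item for some constant $\alpha$, $\Gap_\alpha$ can be solved with resource
$o(\log^2N)$; or
\item for some constant $\kappa$, $\Gap_{(\log N)^\kappa}$ can be solved with
resource $o\bigl((\log N/\log\log N)^2\bigr)$.
\end{enumerate}
Then directed reachability, and every other problem in $\mathrm{AC}^1[2]$, can
be solved with resource $o(\log^2n)$.
\end{corollary}

\begin{proof}
In the first case Theorem~\ref{main} gives $\log N=O(\log n)$. In the second,
apply it with $\alpha=\lceil(\log n)^{\kappa+1}\rceil$. Then
$\log N=O(\log n\log\log n)$. So $\alpha\ge(\log N)^\kappa$ for large $n$, and
$\log N/\log\log N=O(\log n)$. In both cases the assumed algorithm uses resource
$o(\log^2n)$.

For space, recompute each bit of the instance when it is needed. For depth, wire
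in the fixed instance from condition 3 of Definition~\ref{def}; each entry is
then a constant or an AND of parities of the input. Either way the added cost is
$O(\log n\log\log n)$.
\end{proof}

For example, consider any iterative method whose iterations, initialization and
final test each have bounded fan-in depth $O(\log N)$. If it reached a constant
factor in $o(\log N)$ iterations, it would improve Savitch's bound.

\subsection{Non-Negative Linear Equations}

Motivated by tomography, Young singles out the special case $Ax=b$, $x\ge0$,
with $A$ and $b$ non-negative \cite{Young}. For general non-negative $A$ the same
hardness holds.

\begin{corollary}
Fix $\alpha>1$. Given a $0/1$ matrix $A$ and a positive integer vector $b$, it is
$\mathrm{AC}^1[2]$-hard under logspace reductions to distinguish the case that
$Ax=b$ for some $x\ge0$ from the case that no $x\ge0$ has $b\le Ax\le\alpha b$.
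\end{corollary}

\begin{proof}
Take the instance from Theorem~\ref{main} with gap $\lceil\alpha\rceil$, and put
\[
A=\begin{pmatrix}P&I\\ C&0\end{pmatrix},\qquad
b=\begin{pmatrix}p\\ c\end{pmatrix}.
\]
If the circuit accepts, some $x\ge0$ has $Px\le p$ and $Cx=c$, so $(x,\,p-Px)$
solves the system. If $(x,x')\ge0$ has $b\le A(x,x')\le\alpha b$, then $x$ is
$\alpha$-feasible, which is impossible if the circuit rejects.
\end{proof}

\subsection{Formulas and Polylogarithmic Factors}

Formulas have slightly shallower programs. The saving pays for a polylogarithmic
gap at polynomial size, and this yields an unconditional lower bound.

\begin{corollary}
Fix a constant $\kappa>0$. Every function with a Boolean formula of size $s$ is
encoded with gap $(\log N)^\kappa$ by instances of size $N=s^{O(1)}$.
Consequently, polynomial-size circuits with unbounded fan-in AND, OR and parity
gates need depth $\Omega(\log N/\log\log N)$ to solve $\Gap_{(\log N)^\kappa}$.
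\end{corollary}

\begin{proof}
By Spira's theorem \cite{Spira}, the function has a formula with two-input gates
and depth $O(\log s)$. Let $h=\lceil(\log s)^{1/3}\rceil$, and cut this formula
into slices of $\lfloor\log h\rfloor$ levels. A gate at the top of a slice
depends on at most $h$ earlier values. It is therefore a sum mod 2 of at most
$2^h$ products of at most $h$ literals, which takes two layers. This gives a
program of width between $s$ and $s^{O(1)}$ and depth
$D=O(\log s/\log\log s)$. Apply Lemma~\ref{program} with
$\alpha=\lceil(\log s)^{\kappa+1}\rceil$. The size is $N=s^{O(1)}$, so
$\alpha\ge(\log N)^\kappa$ for large $s$.

Now take the function that tests whether the number of ones among $n$ bits is
divisible by 3. It has polynomial-size formulas. By condition 3 of
Definition~\ref{def}, a polynomial-size circuit of depth $\Delta$ for the gap
problem gives one of depth $\Delta'=\Delta+O(1)$ for this function. Smolensky
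\cite{Smolensky} showed that such a circuit needs size
$2^{\Omega(n^{1/(2\Delta')})}$. Hence
$\Delta=\Omega(\log n/\log\log n)=\Omega(\log N/\log\log N)$.
\end{proof}

\section{Final Remarks}

Corollary~\ref{savitch} is a conditional result. Since the problem has parallel
algorithms of polylogarithmic depth and polynomial work, an unconditional
superlogarithmic bound on its bounded fan-in depth would separate
$\mathrm{NC}^1$ from NC.

The main open problem is the remaining gap in the exponent. Young's
$O(\log^3N)$ iterations, at logarithmic time each, take time $O(\log^4N)$, and
the barrier shown here is at $\log^2N$. Can $\Gap_2$ be solved in space
$O(\log^2N)$?

Is constant-factor approximation of \emph{pure} packing NL-hard? Our proof picks
both its packing constraints and its covering constraints according to values
that the reduction does not know. We see no way to replace either family by a
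single weighted sum.

Finally, for a gap $\alpha$ that grows with $n$, our instances for reachability
have size $n^{O(\log\alpha)}$. We do not know whether any unbounded gap is NL-hard
under reductions of polynomial size.

\begin{thebibliography}{99}\small

\bibitem{CRR} R.~Canetti, B.~Riva and G.~N.~Rothblum.
Refereed delegation of computation.
\emph{Information and Computation}, 2013.

\bibitem{CR} J.~Cook and R.~D.~Rothblum.
Efficient interactive proofs for non-deterministic bounded space.
In \emph{RANDOM}, 2023.

\bibitem{DK} J.~Diakonikolas and G.~Kornowski.
Nearly-tight oracle complexity of packing and covering linear programs.
arXiv:2611.30805, 2026.

\bibitem{FK} U.~Feige and J.~Kilian.
Making games short. In \emph{STOC}, 1997.

\bibitem{GKR} S.~Goldwasser, Y.~T.~Kalai and G.~N.~Rothblum.
Delegating computation: interactive proofs for muggles.
\emph{J.~ACM}, 2015.

\bibitem{Ito} T.~Ito.
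Polynomial-space approximation of no-signaling provers.
In \emph{ICALP}, 2010.

\bibitem{IKM} T.~Ito, H.~Kobayashi and K.~Matsumoto.
Oracularization and two-prover one-round interactive proofs against nonlocal
strategies. In \emph{CCC}, 2009.

\bibitem{KY} P.~Klein and N.~E.~Young.
On the number of iterations for Dantzig--Wolfe optimization and packing-covering
approximation algorithms. \emph{SIAM J.~Computing}, 2015.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda and R.~Wattenhofer.
Local computation: lower and upper bounds. \emph{J.~ACM}, 2016.

\bibitem{KWZ} R.~Kyng, D.~Wang and P.~Zhang.
Packing LPs are hard to solve accurately, assuming linear equations are hard.
In \emph{SODA}, 2020.

\bibitem{LN} M.~Luby and N.~Nisan.
A parallel approximation algorithm for positive linear programming.
In \emph{STOC}, 1993.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan.
Algebraic methods for interactive proof systems. \emph{J.~ACM}, 1992.

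\bibitem{MRWZ} M.~W.~Mahoney, S.~Rao, D.~Wang and P.~Zhang.
Approximating the solution to mixed packing and covering LPs in parallel
$\widetilde O(\epsilon^{-3})$ time. In \emph{ICALP}, 2016.

\bibitem{Razborov} A.~A.~Razborov.
Lower bounds on the size of bounded depth circuits over a complete basis with
logical addition. \emph{Mathematical Notes}, 1987.

\bibitem{Savitch} W.~J.~Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{J.~Computer and System Sciences}, 1970.

\bibitem{Schulman} L.~J.~Schulman.
Coding for interactive communication.
\emph{IEEE Trans.\ Information Theory}, 1996.

\bibitem{Smolensky} R.~Smolensky.
Algebraic methods in the theory of lower bounds for Boolean circuit complexity.
In \emph{STOC}, 1987.

\bibitem{Spira} P.~M.~Spira.
On time-hardware complexity tradeoffs for Boolean functions.
In \emph{Hawaii International Conference on System Sciences}, 1971.

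\bibitem{TX} L.~Trevisan and F.~Xhafa.
The parallel complexity of positive linear programming.
\emph{Parallel Processing Letters}, 1998.

\bibitem{Young} N.~E.~Young.
Sequential and parallel algorithms for mixed packing and covering.
In \emph{FOCS}, 2001.

\end{thebibliography}

\end{document}
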